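\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\feps}{\bm{\varepsilon}}
\newcommand{\beps}{\bar{\bm{\varepsilon}}}
\newcommand{\fsig}{\bm{\sigma}}
\newcommand{\fxi}{\bm{\xi}}
\newcommand{\feta}{\bm{\eta}}
\newcommand{\ftau}{\bm{\tau}}
\newcommand{\fzeta}{\bm{\zeta}}
\newcommand{\fs}{\bm{\varsigma}}
\newcommand{\fe}{\bm{e}}
\newcommand{\fn}{\bm{n}}
\newcommand{\fu}{\bm{u}}
\newcommand{\fx}{\bm{x}}
\newcommand{\fP}{\bm{P}}
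\newcommand{\fQ}{\bm{Q}}
\newcommand{\fR}{\bm{R}}
\newcommand{\fT}{\bm{T}}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}

\title{A sharp criterion for universal Fourier Neural Operators in\\ three-dimensional isotropic elasticity with unbounded contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Nguyen and Schneider showed that a single Fourier Neural Operator (FNO) solves the periodic cell problem of linear elasticity, to prescribed accuracy, for all microstructures whose material contrast obeys a fixed bound. We determine how far this hypothesis can be relaxed for isotropic phases in dimension $d\geq3$.

We prescribe the volume fractions of the phases and leave the geometry free. We assume that the shear modulus and its reciprocal have a finite moment of some order greater than one. Let $\kappa_k$ be the contrast of the shear moduli which remains after the stiffest and the softest volume fraction $2^{-k}$ are discarded. We prove that FNOs with Lipschitz layers approximate the strain in $L^1$, uniformly over all geometries, if and only if $\sum_k\kappa_k^{-1/2}=\infty$. The bulk moduli play no role, and log-normal shear moduli violate the criterion.

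The approximating operators are explicit and also handle anisotropic phases. Under the criterion, their displacements converge in $H^1$ if the shear moduli are bounded from below. If the total shear contrast is at least $900$, we also determine the best error at a given input sensitivity, up to constant factors, one of them in the exponent. For a bounded contrast $\kappa\geq900$, the least sensitivity compatible with the $L^1$-accuracy $\delta\to0$ is $\delta^{-\Theta(\sqrt{\kappa})}$.
\end{abstract}

\section{Introduction}

\subsection{State of the art}

A surrogate for the cell problem of homogenization is most useful if its accuracy does not depend on the microstructure to which it is applied. For Fourier Neural Operators (FNOs)~\cite{Li}, the general approximation theory~\cite{KLM} provides guarantees on compact sets of inputs or on average. Bhattacharya et al.~\cite{Bhattacharya} established guarantees of this kind for cell problems with uniformly elliptic coefficients.

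Nguyen and Schneider~\cite{NS} removed the compactness. They emulate the basic scheme of Moulinec and Suquet~\cite{MS} and obtain, for given $0<\alpha_-<\alpha_+$ and $\delta>0$, one FNO which is $\delta$-accurate in $H^1$ for all unit loads and \emph{all} measurable stiffness fields with eigenvalues in $[\alpha_-,\alpha_+]$. The only remaining hypothesis is the bound on the contrast $\kappa=\alpha_+/\alpha_-$. It is used twice: it makes the basic scheme a contraction, and it yields an $L^p$-estimate with $p>2$ which permits cutting off large strains.

Common material models, such as log-normally distributed moduli or phases approaching incompressibility, obey no such bound. It is noted in~\cite{NS} that pores can be admitted if the accuracy may depend on the interfaces. We keep the geometry free instead and ask which distributions of moduli admit a universal operator.

The negative results on operator learning that we know concern other questions, for instance parameter counts~\cite{LS} or derivatives in operator norm~\cite{deFeo}. The closest earlier work belongs to the theory of degenerate elliptic equations, where divergence conditions go back to Lehto, see~\cite[Ch.~20]{AIM}. Astala, Lassas and P\"aiv\"arinta~\cite{ALP} showed that such a condition marks the limit of uniqueness in the planar anisotropic Calder\'on problem. Iwaniec and Sbordone~\cite{IS} proved higher integrability for div-curl couples with exponentially integrable distortion. Zhikov~\cite{Zhikov} proved that smooth functions are dense in the Sobolev space with scalar weight $g$ if $\liminf_{n}n^{-2}\|g\|_{L^n}\|g^{-1}\|_{L^n}<\infty$, see also~\cite{APS}. These results suggest where a threshold should lie. Our question requires more: an error estimate which is uniform in the geometry and in the bulk modulus, a network which realizes it, and a counterexample for every distribution beyond the threshold.

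\subsection{Contributions}

Let $Y=[0,L_1]\times\dots\times[0,L_d]$ be a periodic cell, with the volume normalized to $|Y|=1$. An isotropic phase has the stiffness $\C:\feps=g\dev\feps+K\tr(\feps)\bm{I}$, where $g>0$ is twice the shear modulus and $K>0$ is the bulk modulus. We prescribe the volume fractions by a probability measure $\mu$ on the pairs $(g,K)$. An \emph{arrangement} of $\mu$ is any measurable stiffness field on $Y$ whose values have the distribution $\mu$.

For $k\geq1$ we fix quantiles $\alpha_k^\pm$ of $g$, i.e., numbers with $\alpha_1^-\leq\alpha_1^+$ and
\begin{equation}\label{eq:quantiles}
\mu(g>\alpha_k^+)\leq2^{-k}\leq\mu(g\geq\alpha_k^+),\qquad \mu(g<\alpha_k^-)\leq2^{-k}\leq\mu(g\leq\alpha_k^-),
\end{equation}
and we set
\begin{equation}\label{eq:Phi}
\kappa_k=\frac{\alpha_k^+}{\alpha_k^-},\qquad \Phi_N=\sum_{k=1}^N\frac{1}{\sqrt{\kappa_k}},\qquad 1\leq N\leq\infty.
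\end{equation}
Let $\cS(\beps,\C)$ be the displacement which solves the cell problem for the macroscopic strain $\beps$. We measure the error of an operator $\cF$ by
\[
\err_\mu(\cF)=\sup\left\{\|\nabla^s\cF(\beps,\C)-\nabla^s\cS(\beps,\C)\|_{L^1}\ \middle|\ \|\beps\|\leq1,\ \C\text{ an arrangement of }\mu\right\}.
\]
The \emph{sensitivity} of $\cF$ is the smallest $\Lambda\in[0,\infty]$ such that
\begin{equation}\label{eq:sensitivity}
\|\nabla^s\cF(\beps,\C_1)-\nabla^s\cF(\beps,\C_2)\|_{L^2}\leq\Lambda\,|\{\C_1\neq\C_2\}|^{1/2}
\end{equation}
holds for all inputs under consideration. On a bounded set of stiffnesses, it is at most a fixed multiple of the $L^2$-Lipschitz constant. We write $e_\mu(\Lambda)$ for the infimum of $\err_\mu(\cF)$ over all FNOs with sensitivity at most $\Lambda$.

Here, an FNO consists of a square-integrable pointwise encoding of the input and finitely many Lipschitz layers, see section~\ref{sec:class}. Width, depth and the number of Fourier modes are not restricted.

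\begin{thm}\label{thm:main}
Let $d\geq3$, and let $\mu$ be a distribution of isotropic phases with $\int(g^{p_0}+g^{-p_0})\,d\mu<\infty$ for some $p_0>1$.
\begin{enumerate}[(i)]
\item FNOs with arbitrarily small error $\err_\mu$ exist if and only if
\begin{equation}\label{eq:criterion}
\sum_{k=1}^\infty\frac{1}{\sqrt{\kappa_k}}=\infty.
\end{equation}
\item If $\sup_k\kappa_k\geq900$, then
\begin{equation}\label{eq:rates}
C^{-1}e^{-20\,\Phi_N}\leq e_\mu(2^N)\leq C\,e^{-\Phi_N/c}\qquad\text{for all }N\geq1.
\end{equation}
The constant $c$ depends only on $Y$ and $p_0$, and $C$ does not depend on $N$.
\end{enumerate}
\end{thm}

Thus, the shear contrast $\kappa_k$ may grow like $k^2$, but not like $k^{2+\epsilon}$. Nothing is assumed about the distribution of the bulk moduli. The sufficiency part, Theorem~\ref{thm:upper}, holds for anisotropic phases and all $d\geq2$. It yields convergence in $H^1$, the norm used in~\cite{NS}, whenever the shear moduli are bounded from below.

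The proof has three ingredients.
\begin{enumerate}
\item We show in section~\ref{sec:hom} that a field with bounded energy and residual $2^{-N}$ has an error of order $e^{-\Phi_N/c}$. This replaces the $L^p$-estimate of~\cite{NS}. We use a cancellation known from commutator estimates in interpolation theory~\cite{JRW} and from div-curl couples~\cite{IS}, together with exponential weights in the manner of Agmon~\cite{Agmon}. The bulk modulus is eliminated by recovering traces from deviators, as in the theory of mixed finite elements~\cite{BBF}.
\item In section~\ref{sec:FNO}, we turn a damped and clipped version of the Eyre--Milton scheme~\cite{EM} into an FNO. An energy identity shows that clipping causes only a small residual, without any higher integrability.
\item In section~\ref{sec:laminates}, we construct two arrangements of $\mu$ which differ only in a tiny core but have different solutions. They are staircase laminates, a device introduced by Milton~\cite{Milton} and Faraco~\cite{Faraco} to concentrate fields at bounded contrast. Their moduli form a continued fraction, which we estimate as in the classical Stern--Stolz theorem, see~\cite{Wall}.
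\end{enumerate}
Examples follow in section~\ref{sec:examples}, and the longer proofs are collected in the appendices.

\section{Homogenization with unbounded contrast}
\label{sec:hom}

\subsection{The stiffness fields and the cell problem}

Let $d\geq2$. We write $\mean{\cdot}$ for the mean over $Y$, $\mean{\ftau,\feta}=\mean{\ftau:\feta}$ for the pairing, and $\odot$ for the symmetrized tensor product. Tensors of second order carry the Frobenius norm, and tensors of fourth order carry the induced operator norm.

Let $\mathbb{D}$ be the projector onto trace-free tensors. For a symmetric positive definite stiffness $\C$, we set
\[
g_+=\|\mathbb{D}:\C:\mathbb{D}\|,\qquad g_-=\|\mathbb{D}:\C^{-1}:\mathbb{D}\|^{-1}.
\]
Both numbers equal $g$ for an isotropic phase. Factoring out $\C^{1/2}:\fxi$ gives
\begin{equation}\label{eq:pointwise}
\|\dev\fxi\|^2\leq\frac{\fxi:\C:\fxi}{g_-},\qquad\|\dev(\C:\fxi)\|^2\leq g_+\;\fxi:\C:\fxi
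\end{equation}
for every symmetric tensor $\fxi$.

\begin{ass}\label{ass}
We are given positive numbers $\dots\leq\alpha_2^-\leq\alpha_1^-\leq\alpha_1^+\leq\alpha_2^+\leq\dots$ and constants $A\geq2$ and $\nu\in[0,1)$ such that $\max(\alpha_k^+,1/\alpha_k^-)\leq A\,2^{\nu k}$ for all $k$.
\end{ass}

We define $\kappa_k$ and $\Phi_N$ by \eqref{eq:Phi}. Let $\cM$ be the set of measurable, symmetric and positive definite stiffness fields with
\begin{equation}\label{eq:class}
|\{g_+>\alpha_k^+\}|\leq2^{-k},\quad|\{g_-<\alpha_k^-\}|\leq2^{-k}\quad(k\geq1),\qquad|\{\|\C\|\leq A\}|\geq1/A.
\end{equation}
The last condition asks that some fixed volume fraction be compressible. We use the exponents
\[
\vartheta=\frac{1-\nu}{5},\qquad r=\frac{1}{1-\vartheta},\qquad r'=\frac1\vartheta.
\]
Positive constants $c$ depend only on $Y$ and $\nu$, whereas constants $C$ may also depend on $A$. Both may change from line to line.

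We need two Fourier multipliers, both of which vanish at frequency zero. At a frequency with direction $\fn$, the Eshelby--Green operator $\Gamma$ projects orthogonally onto the tensors $\fn\odot\bm{v}$, and the operator $\fR$ has the symbol $\fn\otimes\fn$. Their entries are polynomials in the Riesz transforms, so they are bounded on $L^p$ for $1<p<\infty$~\cite{SW}.

A field $\feta$ is \emph{compatible} if it is a constant plus the symmetrized gradient of a periodic field. In $L^p$ this means $\feta=\mean{\feta}+\Gamma\feta$. A field $\ftau$ is \emph{equilibrated} if it is divergence-free, which in $L^p$ means $\Gamma\ftau=\bm0$. At non-zero frequencies, such fields satisfy $\fn\cdot\hat{\feta}\fn=\tr\hat{\feta}$ and $\fn\cdot\hat{\ftau}\fn=0$. Hence
\begin{equation}\label{eq:traces}
\tr(\feta-\mean{\feta})=\frac{d}{d-1}\,\fR:\dev\feta,\qquad\tr(\ftau-\mean{\ftau})=-d\,\fR:\dev\ftau.
\end{equation}
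Thus $\feta-\mean{\feta}$ and $\ftau-\mean{\ftau}$ arise from $\dev\feta$ and $\dev\ftau$ through linear operators which are bounded on every $L^p$, $1<p<\infty$. We denote the energy norm by $\|\fxi\|_\C=\mean{\fxi:\C:\fxi}^{1/2}$.

\begin{lem}\label{lem:cell}
Let $\C\in\cM$ and $\|\beps\|\leq1$. The energy $\|\beps+\nabla^s\fu\|_\C^2$ has a unique minimizer $\fu=\cS(\beps,\C)$ among the periodic $W^{1,1}$-fields with mean zero. The strain $\feps=\beps+\nabla^s\fu$ and the stress $\fsig=\C:\feps$ belong to $L^r$, the stress is equilibrated, and $\|\feps\|_\C^2=\mean{\fsig}:\beps\leq C$.
\end{lem}

For bounded contrast, $\cS$ is the usual solution operator.

\subsection{From residuals to errors}

A \emph{triple} $(\fxi,\feta,\ftau)$ consists of a field $\fxi$ of finite energy, a compatible field $\feta\in L^r$ and an equilibrated field $\ftau\in L^r$. Its \emph{residual} is
\[
\rho=\|\feta-\fxi\|_{L^r}+\|\ftau-\C:\fxi\|_{L^r}.
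\]

\begin{lem}\label{lem:apriori}
Let $\C\in\cM$. For every triple and every set $E\subseteq Y$ with $|E|\leq1/(2A)$, we have
\[
\|\feta-\mean{\feta}\|_{L^r}+\|\ftau\|_{L^r}\leq C\left(\|1_{Y\setminus E}\,\fxi\|_\C+|E|^\vartheta\|\fxi\|_\C+\rho\right).
\]
\end{lem}

Both lemmas are proved in Appendix~\ref{apx:cell}. The central estimate reads as follows.

\begin{prop}\label{prop:residual}
Let $\C\in\cM$.
\begin{enumerate}[(i)]
\item For every triple with $\|\fxi\|_\C\leq1$, $\mean{\feta}=\bm0$ and $\rho\leq2^{-N}$, there is a set $E\subseteq Y$ with
\[
|E|+\|1_{Y\setminus E}\,\fxi\|_\C+\|\feta\|_{L^r}+\|\ftau\|_{L^r}\leq C\,e^{-\Phi_N/c}.
\]
\item If $\Phi_\infty=\infty$, the exact strain satisfies $\|1_E\,\feps\|_\C\to0$ as $|E|\to0$, uniformly in $\C\in\cM$ and $\|\beps\|\leq1$.
\end{enumerate}
\end{prop}

The idea behind (i) is to sort the points of $Y$ by their energy density and to remove the top fraction $2^{-k}$. For an unloaded field with small residual, the remaining energy must grow with $k$ at a relative rate of order $\kappa_k^{-1/2}$. As the total energy is bounded, little energy is left for small $k$. The proof is given in Appendix~\ref{apx:residual}.

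\section{Fourier neural operators via a polarization scheme}
\label{sec:FNO}

\subsection{The class of operators}
\label{sec:class}

In this paper, an FNO is a composition of the following maps.
\begin{enumerate}
\item A pointwise lifting $\fx\mapsto\psi(\beps,\C(\fx))$. Here $\psi$ is a vector-valued Borel function such that the lifted field lies in $L^2$ for the inputs under consideration.
\item Finitely many layers $\bm{v}\mapsto\sigma(\bm{W}\bm{v}+\bm{b}+\bm{K}\star\bm{v})$. Each has a matrix $\bm{W}$, a bias $\bm{b}\in L^2$, a convolution with a bounded Fourier multiplier, and a Lipschitz map $\sigma$ acting pointwise, for instance a ReLU network.
\item A bounded affine output layer from $L^2$ to the periodic $H^1$-fields with mean zero.
\end{enumerate}
This class contains the operators constructed in~\cite{NS}. It also permits feeding the network with, say, the logarithms of the moduli if these are square-integrable. Our lower bounds use only that the part behind the lifting is Lipschitz continuous from $L^2$ to $H^1$.

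\subsection{A damped and clipped fixed-point method}

We encode the stiffness by its Cayley transform
\[
\Z=(\C-\Id):(\C+\Id)^{-1},\qquad\|\Z\|\leq1.
\]
For $N\geq1$, we set $M=4^N$ and $\gamma=1-1/M$. Let $\clip_M$ truncate each coordinate of a symmetric tensor, in a fixed orthonormal basis, to $[-M,M]$. This map is a ReLU network, it is non-expansive, and its values have norm at most $dM$. As $\Id-2\Gamma$ is an isometry of $L^2$, the right-hand side of
\begin{equation}\label{eq:fixedpoint}
\fT=\gamma\,\Z:\clip_M(2\beps+\fT-2\Gamma\fT)
\end{equation}
is a $\gamma$-contraction on $L^2$. Without damping and clipping, \eqref{eq:fixedpoint} is the equation of Eyre and Milton~\cite{EM}.

For the multiplication, we use the following fact~\cite[Lemma~E.1]{NS}, which rests on~\cite{Yarotsky,GKP}. For every $\epsilon>0$, there is a ReLU network $\mathsf{m}$ with $\mathsf{m}(z,0)=0$ and
\[
|\mathsf{m}(z,x)-\mathsf{m}(z,y)-z(x-y)|\leq\epsilon|x-y|\qquad\text{for all }x,y,z\in[-M,M].
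\]
Applying it entrywise with $\epsilon=M^{-3}/d^2$ gives a ReLU network $\mathsf{p}$ with $\mathsf{p}(\Z,\bm0)=\bm0$ and
\begin{equation}\label{eq:product}
\|\mathsf{p}(\Z,\fQ_1)-\mathsf{p}(\Z,\fQ_2)-\gamma\,\Z:(\fQ_1-\fQ_2)\|\leq M^{-3}\|\fQ_1-\fQ_2\|
\end{equation}
for $\|\Z\|\leq1$ and $\fQ_1,\fQ_2$ in the range of $\clip_M$.

The operator $\cF_N$ lifts its input to $(\beps,\Z,\fT^0)$ with $\fT^0=\bm0$. It then applies $D=\lceil2M\ln M\rceil$ identical layers, which keep $\beps$ and $\Z$ and update
\begin{equation}\label{eq:layer}
\fT^{k+1}=\mathsf{p}\left(\Z,\clip_M(2\beps+\fT^k-2\Gamma\fT^k)\right).
\end{equation}
Finally, it returns the displacement with $\nabla^s\cF_N(\beps,\C)=-\Gamma\fT^D$, using the output layer of~\cite{NS}.

\begin{thm}\label{thm:upper}
Let $d\geq2$, and let Assumption~\ref{ass} hold. For $\C\in\cM$ and $\|\beps\|\leq1$, the FNO $\cF_N$ has the following properties.
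\begin{enumerate}[(i)]
\item Its sensitivity is at most $4d\cdot16^N$.
\item It satisfies $\|\nabla^s\cF_N(\beps,\C)-\nabla^s\cS(\beps,\C)\|_{L^r}\leq C\,e^{-\Phi_N/c}$.
\item If $\Phi_\infty=\infty$ and $\inf_k\alpha_k^->0$, then $\|\cF_N(\beps,\C)-\cS(\beps,\C)\|_{H^1}\to0$ as $N\to\infty$, uniformly in $\C$ and $\beps$.
\end{enumerate}
\end{thm}

We refer to Appendix~\ref{apx:FNO} for the proof.

\section{Construction of two almost identical microstructures}
\label{sec:laminates}

In this section, $d$ and $\mu$ are as in Theorem~\ref{thm:main}, and the load is the unit shear $\beps=\sqrt2\,\fe_1\odot\fe_3$.

\begin{thm}\label{thm:pair}
There is a constant $c_\mu>0$ with the following property. For every $n$ with $\kappa_n\geq64$, there are arrangements $\C_1$ and $\C_2$ of $\mu$ such that
\[
|\{\C_1\neq\C_2\}|\leq4^{-n}\qquad\text{and}\qquad\|\nabla^s\cS(\beps,\C_1)-\nabla^s\cS(\beps,\C_2)\|_{L^1}\geq c_\mu\,e^{-10\,\Phi_n}.
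\]
\end{thm}

\subsection{Antiplane shear and lamination}

All arrangements below depend on $(x_1,x_2)$ only. By uniqueness, so does the solution $\fu$. With $v=u_3/\sqrt2$, the strain is the sum of $\sqrt2\,(\fe_1+\nabla v)\odot\fe_3$ and $\nabla^s(\fu-u_3\fe_3)$. By isotropy, these two parts are orthogonal in energy, so the second one vanishes for the minimizer. The cell problem thus becomes
\begin{equation}\label{eq:scalar}
W(g)=\min_{v\in W^{1,1}\text{ periodic}}\mean{g\,|\fe_1+\nabla v|^2},
\end{equation}
whatever the bulk moduli are.

For a field $g(x_1,x_2)>0$ with $g,1/g\in L^1$, we define
\[
W^+(g)=\inf_v\mean{g\,|\fe_1+\nabla v|^2},\qquad\frac{1}{W^-(g)}=\inf_\phi\mean{g^{-1}|\fe_1+\nabla^\perp\phi|^2},
\]
where $v$ and $\phi$ range over periodic Lipschitz functions and $\nabla^\perp=(\partial_2,-\partial_1)$. For $v\in W^{1,1}$ and Lipschitz $\phi$, the product of $\fe_1+\nabla v$ and $\fe_1+\nabla^\perp\phi$ has mean one. The Cauchy--Schwarz inequality therefore gives
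\begin{equation}\label{eq:sandwich}
\mean{1/g}^{-1}\leq W^-(g)\leq W(g)\leq W^+(g).
\end{equation}

To \emph{laminate} two fields $\C'$ and $\C''$ with normal $\fe_i$ and rational fraction $p\in(0,1)$, we pick an integer $j$ for which $jp$ is an integer. We then fill the slab $\{x_i<pL_i\}$ with $\C'(j\fx)$ and its complement with $\C''(j\fx)$. The distribution of the result is exactly the corresponding mixture of the two distributions.

\begin{lem}\label{lem:lamination}
\begin{enumerate}[(i)]
\item If $g$ depends only on $x_1$, then $W^\pm(g)=\mean{1/g}^{-1}$. If $g$ depends only on $x_2$, then $W^\pm(g)=\mean{g}$.
\item Let $g_j$ arise by laminating $g'$ and $g''$ with normal $\fe_i$. Let $H_1$ be the harmonic and $H_2$ the arithmetic mean with weights $p$ and $1-p$. Then
\[
\limsup_{j\to\infty}W^+(g_j)\leq H_i\big(W^+(g'),W^+(g'')\big),\qquad\liminf_{j\to\infty}W^-(g_j)\geq H_i\big(W^-(g'),W^-(g'')\big).
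\]
\end{enumerate}
\end{lem}

These are the classical rules for series and parallel connections. Since our coefficients are unbounded, we include a proof in Appendix~\ref{apx:lamination}.

We call the fields in (i) \emph{layered}. For a finite hierarchy of laminations starting from layered fields, we call the number computed by these rules its \emph{modulus}. By Lemma~\ref{lem:lamination} and \eqref{eq:sandwich}, the value $W$ is as close to the modulus as we wish if the integers $j$ are chosen large enough, one after the other.

\subsection{A ladder of laminates}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
\emph{Step 1: the blocks.} Let $\mu_k^+$ and $\mu_k^-$ be the measure $\mu$ conditioned on $\{g\geq\alpha_k^+\}$ and $\{g\leq\alpha_k^-\}$, respectively. By \eqref{eq:quantiles}, we have $\mu_k^\pm\leq2^k\mu$. We fix layered arrangements of these measures. Their moduli satisfy $z_k^+\geq\alpha_k^+$ and $z_k^-\leq\alpha_k^-$.

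Choose rational numbers $B_k$ with $B_k\leq(\alpha_k^+\alpha_k^-)^{1/2}\leq2B_k$, and define rational fractions $p_k,q_k$ by
\[
p_kB_k=q_kB_{k+1},\qquad\max(p_k,q_k)=\tfrac12.
\]

\emph{Step 2: the ladder.} The composite of stage $n$, the \emph{core}, has the distribution $(\mu_n^++\mu_n^-)/2$. In version 1 it depends only on $x_2$, and in version 2 only on $x_1$. As $\kappa_n\geq64$, the two moduli satisfy
\begin{equation}\label{eq:core}
z_n^{(1)}\geq\alpha_n^+/2\geq4B_n,\qquad z_n^{(2)}\leq2\alpha_n^-\leq B_n/2.
\end{equation}
All further steps, including the integers $j$, are the same for both versions.

For $k=n-1,\dots,1$, we obtain stage $k$ by two laminations. First, we laminate stage $k+1$, with fraction $q_k$ and normal $\fe_2$, with the block $\mu_{k+1}^-$. Then we laminate the result, with fraction $p_k$ and normal $\fe_1$, with the block $\mu_k^+$. The moduli obey
\[
\frac1{z_k}=\frac{1-p_k}{z_k^+}+\frac{p_k}{(1-q_k)z_{k+1}^-+q_kz_{k+1}},\qquad\text{i.e.,}\qquad\frac{B_k}{z_k}=a_k+\frac{1}{b_k+z_{k+1}/B_{k+1}},
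\]
where
\[
a_k=\frac{(1-p_k)B_k}{z_k^+}\leq\frac1{\sqrt{\kappa_k}},\qquad b_k=\frac{(1-q_k)z_{k+1}^-}{q_kB_{k+1}}\leq2\max\left(\frac{\alpha_k^-}{B_k},\frac{\alpha_{k+1}^-}{B_{k+1}}\right)\leq\frac4{\sqrt{\kappa_k}}.
\]
For $b_k$, we used that $q_kB_{k+1}$ equals $B_k/2$ or $B_{k+1}/2$.

\emph{Step 3: the gap between the two versions.} The recursion is solved by $z_k/B_k=J_k/V_k$ with
\[
J_k=J_{k+1}+b_kV_{k+1},\qquad V_k=V_{k+1}+a_kJ_k.
\]
This linear map has determinant one and increases $\max(J,V)$ by a factor of at most $e^{a_k+b_k}$. We start from $(J_n,V_n)=(1,B_n/z_n^{(1)})$ in version 1 and from $(z_n^{(2)}/B_n,1)$ in version 2. By \eqref{eq:core}, these four entries are at most one, and the invariant $J^{(1)}V^{(2)}-J^{(2)}V^{(1)}$ is at least $1/2$. Consequently,
\begin{equation}\label{eq:gap}
\frac{B_1}{z_1^{(2)}}-\frac{B_1}{z_1^{(1)}}=\frac{J_1^{(1)}V_1^{(2)}-J_1^{(2)}V_1^{(1)}}{J_1^{(1)}J_1^{(2)}}\geq\frac12\,e^{-10\,\Phi_n}.
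\end{equation}

\emph{Step 4: the volume fractions.} Stage $k$ occupies at most the fraction $4^{1-k}$ of stage 1. Hence the distribution $\mu'$ of stage 1, which is common to both versions, satisfies
\[
\mu'\leq\sum_{k\geq1}4^{1-k}\,2^{k+1}\mu=8\mu.
\]
Thus $\mu''=(16\mu-\mu')/15$ is a probability measure. We laminate stage 1, with fraction $1/16$ and normal $\fe_1$, with an arrangement of $\mu''$ which depends only on $x_1$. This yields arrangements $\C_1$ and $\C_2$ of $\mu$. They agree outside the core, whose volume is at most $4^{-n}$.

By \eqref{eq:gap}, the reciprocals of their moduli differ by at least $e^{-10\Phi_n}/(32B_1)$. By \eqref{eq:sandwich}, both moduli are at least $g_{\mathrm R}=(\int g^{-1}d\mu)^{-1}$. For sufficiently fine laminations, we therefore have
\begin{equation}\label{eq:energygap}
W(g_1)-W(g_2)\geq\frac{g_{\mathrm R}^2}{64B_1}\,e^{-10\,\Phi_n}.
\end{equation}

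\emph{Step 5: the strains.} Let $I$ be the part of the slab filled with $\mu''$ on which $g\leq\alpha_1^+$. Its indicator depends only on $x_1$, and $|I|\geq15/16-1/2\geq1/3$. So $\fe_11_I/|I|$ is a competitor in \eqref{eq:scalar}. For the minimizers $v_i$, the Euler--Lagrange equation gives
\[
W(g_i)=\mean{1_I\,g_i\,(1+\partial_1v_i)}/|I|.
\]
As $g_1=g_2$ on $I$, we obtain $W(g_1)-W(g_2)\leq3\alpha_1^+\|\nabla v_1-\nabla v_2\|_{L^1}$. The last norm is the $L^1$-distance of the two strains, and \eqref{eq:energygap} completes the proof.
\end{proof}

\subsection{Proof of the main result}

By \eqref{eq:quantiles} and Markov's inequality, the quantiles satisfy Assumption~\ref{ass} with $\nu=1/p_0$. For sufficiently large $A$, every arrangement of $\mu$ belongs to $\cM$.

\emph{Part (i).} If $\Phi_\infty=\infty$, Theorem~\ref{thm:upper} gives $\err_\mu(\cF_N)\to0$.

Let $\Phi_\infty<\infty$, so that $\kappa_n\to\infty$, and let $\cF$ be any FNO. For the pairs of Theorem~\ref{thm:pair}, the two lifted fields have one fixed square-integrable distribution, and they agree outside a set of volume $4^{-n}$. Their $L^2$-distance thus tends to zero as $n\to\infty$, and so does the $H^1$-distance of the two outputs. The triangle inequality yields
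\[
\err_\mu(\cF)\geq\tfrac12\,c_\mu\,e^{-10\,\Phi_\infty}>0,
\]
and this bound does not depend on $\cF$.

\emph{Part (ii).} Since the terms $\kappa_k^{-1/2}\leq1$ are non-increasing, we have $\Phi_{mN}\leq m\Phi_N$ and $\Phi_{N+m}\leq\Phi_N+m$. The upper bound follows from Theorem~\ref{thm:upper}, applied to $\cF_n$ with the largest $n$ such that $4d\cdot16^n\leq2^N$. If there is no such $n\geq1$, we use the zero operator.

For the lower bound, Theorem~\ref{thm:pair} with $n=2N$ and \eqref{eq:sensitivity} give
\[
2\,e_\mu(2^N)\geq c_\mu\,e^{-20\,\Phi_N}-2^{-N}
\]
for large $N$. We have $\lim_N20\,\Phi_N/N\leq20/30<\ln2$, so the term $2^{-N}$ is eventually negligible. Since $e_\mu$ is non-increasing, the finitely many remaining $N$ are covered by enlarging $C$.\qed

\section{Examples}
\label{sec:examples}

We let $d\geq3$. In the first two examples, the phases are isotropic and the distribution of the bulk moduli is arbitrary.

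\subsection{Log-normal shear moduli}

If $\ln g$ is Gaussian with positive variance, then $\ln\kappa_k$ is of order $\sqrt k$, and the series \eqref{eq:criterion} converges. However small the variance, there is an error below which no FNO can go uniformly in the geometry. This concerns the worst arrangement. It does not exclude accuracy on average for a given random field.

\subsection{Shifted Weibull distributions}

Let $g_0>0$ and $\mu(g>g_0+t)=\exp(-t^\beta)$ for $t\geq0$. Then $\kappa_k$ is of order $k^{1/\beta}$. For $\beta\geq1/2$, the operators $\cF_N$ converge uniformly in $H^1$. For $0<\beta<1/2$, uniform approximation of the strain fails even in $L^1$, although $g$ is bounded from below and has moments of all orders.

\subsection{Bounded contrast}

Consider the class of~\cite{NS}, with eigenvalues in $[\alpha_-,\alpha_+]$, and suppose $\kappa=\alpha_+/\alpha_-\geq900$. It is contained in $\cM$ for $\alpha_k^\pm=\alpha_\pm$, $\nu=0$ and large $A$. It also contains all arrangements of the two phases $\alpha_\pm\Id$ in equal proportions. In both cases, $\Phi_N=N/\sqrt\kappa$.

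Let $\Lambda(\delta)$ be the infimum of the sensitivities of all FNOs whose strain error in $L^1$ is at most $\delta$ on this class. Theorems~\ref{thm:main} and~\ref{thm:upper} and the inequality $20/\ln2<29$ give
\begin{equation}\label{eq:bounded}
\frac{\sqrt\kappa}{29}\leq\liminf_{\delta\to0}\frac{\ln\Lambda(\delta)}{\ln(1/\delta)}\leq\limsup_{\delta\to0}\frac{\ln\Lambda(\delta)}{\ln(1/\delta)}\leq c\sqrt\kappa,
\end{equation}
where $c$ depends only on $Y$.

The ReLU layers of~\cite{NS} with strain cut-off $M$ contract with the factor $1-1/(\kappa+1)$, and their polarizations are bounded by $dM$. The argument at the beginning of Appendix~\ref{apx:FNO} bounds the sensitivity of that operator by $2d(\kappa+1)M$. By \eqref{eq:bounded}, its cut-off must therefore grow at least like $\delta^{-\sqrt\kappa/29+o(1)}$, whatever the depth.

\section{Conclusions}

For isotropic phases in dimension $d\geq3$ and under a moment condition, the contrast bound of~\cite{NS} can be replaced by the condition \eqref{eq:criterion} on the shear moduli, with the strain error measured in $L^1$. No weaker condition on the volume fractions suffices. We close with some observations on the scope of this result.
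\begin{enumerate}
\item The obstruction is not specific to Fourier layers. It applies to every surrogate which is uniformly continuous on $L^2$ after the lifting. By \eqref{eq:energygap}, it also applies to predictions of the effective stiffness alone.
\item We did not optimize the depth. For bounded contrast, the operators $\cF_N$ which our estimates certify are much deeper than those of~\cite{NS}.
\item The constants in the two exponents of \eqref{eq:rates} do not agree, and the threshold $900$ comes from our estimates.
\item Necessity rests on antiplane shear. For a prescribed distribution of anisotropic phases, and for $d=2$, we prove sufficiency only.
\end{enumerate}

\appendix

\section{Arguments for the cell problem}
\label{apx:cell}

Let $h=g_++1/g_-$ and $1/t=1/2-\vartheta$. By Assumption~\ref{ass} and \eqref{eq:class}, the non-increasing rearrangement of $h$ satisfies $h^*(s)\leq Cs^{-\nu}$. Since $1/t-\nu/2=3\vartheta/2$, we get $\|1_E\sqrt h\|_{L^t}\leq C|E|^\vartheta$ for every set $E$.

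We have $1/r=1/t+1/2$ and $1/2=1/t+1/r'$. H\"older's inequality and \eqref{eq:pointwise} thus give
\begin{equation}\label{eq:hoelder}
\|\dev\fxi\|_{L^r}+\|\dev(\C:\fxi)\|_{L^r}\leq C\left(\|1_{Y\setminus E}\,\fxi\|_\C+|E|^\vartheta\|\fxi\|_\C\right).
\end{equation}
With $S_m=\{\|\C\|\leq m\}$, splitting off the deviator similarly gives
\begin{equation}\label{eq:test}
\|\fzeta\|_\C\leq(C+\sqrt m)\|\fzeta\|_{L^{r'}}\qquad\text{if }\tr\fzeta=0\text{ outside }S_m.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
By \eqref{eq:traces} and \eqref{eq:hoelder}, every integrable compatible field $\feta$ of finite energy satisfies $\|\feta-\mean{\feta}\|_{L^r}\leq C\|\feta\|_\C$. By Korn's inequality, its displacement lies in $W^{1,r}$. Hence the admissible strains of finite energy form a closed affine subspace with respect to $\|\cdot\|_\C$.

For a scalar $f$, the field $\fR f$ is compatible, has mean zero and has the trace $f-\mean{f}$. So
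\[
\fzeta_0=\beps+\tr(\beps)\,\fR1_{S_A}/|S_A|
\]
is admissible, and $\|\fzeta_0\|_\C\leq C$ by \eqref{eq:test}. Thus a unique minimizer $\feps$ exists, $\|\feps\|_\C\leq C$, and $\mean{\fsig,\fzeta}=0$ for all compatible $\fzeta$ with mean zero and finite energy.

Put $\fsig'=\dev\fsig-(\fR:\dev\fsig)\bm{I}\in L^r$. If $\fzeta\in L^{r'}$ is compatible with mean zero, then $\fzeta-\fR\tr\fzeta$ is in addition trace-free and has finite energy. Therefore
\[
\mean{\fsig',\fzeta}=\mean{\fsig,\fzeta-\fR\tr\fzeta}=0,
\]
so $\fsig'$ is equilibrated. Write $\fsig-\fsig'=\pi\bm{I}$. Testing both fields with $\fR f$ gives $\mean{\pi f}=0$ for every bounded $f$ with mean zero which is supported in some $S_m$. The sets $S_m$ exhaust $Y$, so $\pi$ is constant. Hence $\fsig\in L^r$ is equilibrated. Finally, $\|\feps\|_\C^2=\mean{\fsig,\fzeta_0}=\mean{\fsig}:\beps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
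The bounds for $\feta-\mean{\feta}$ and $\ftau-\mean{\ftau}$ follow from \eqref{eq:traces} and \eqref{eq:hoelder}. On $S_A$, we have
\[
\|\mean{\ftau}\|\leq\|\ftau-\mean{\ftau}\|+\|\ftau-\C:\fxi\|+(A\,\fxi:\C:\fxi)^{1/2}.
\]
We average this inequality over $S_A\setminus E$, whose volume is at least $1/(2A)$.
\end{proof}

\section{Arguments for the residual estimate}
\label{apx:residual}

Fix a triple with $\|\fxi\|_\C\leq1$, $\|\mean{\feta}\|\leq1$ and $\rho\leq2^{-N}$. Put $\fs=\C:\fxi$ and $w=\fxi:\fs$. By Lemma~\ref{lem:apriori}, the fields $\fxi,\fs,\feta,\ftau$ are bounded by $C$ in $L^r$.

With the non-increasing rearrangement $w^*$ of $w$, we define, for $j,k\geq1$,
\[
m_j=2^{-j}w^*(2^{-j}),\qquad\tilde m_k=\sum_{j\geq1}2^{-|j-k|/4}m_j,\qquad\ell=1+\lceil1/\vartheta\rceil.
\]
Monotonicity of $w^*$ gives
\begin{equation}\label{eq:mj}
\int_{2^{-j}}^{2^{1-j}}w^*\,ds\leq m_j\leq2\int_{2^{-j-1}}^{2^{-j}}w^*\,ds,\qquad\sum_jm_j\leq2,\qquad\sum_k\tilde m_k\leq c.
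\end{equation}

\begin{lem}\label{lem:key}
Let $1\leq k\leq N$. Every set of volume at most $2^{-k}$ is contained in a set $E_k$ with $|E_k|\leq3\cdot2^{-k}$ and
\[
\left|\mean{1_{Y\setminus E_k}w}-\mean{\ftau}:\mean{\feta}\right|\leq c\sqrt{\kappa_{\ell k}}\;\tilde m_k+C\,2^{-\vartheta k}.
\]
\end{lem}

\begin{proof}
Let $s=2^{-k}$. We use the following norm on $L^r$, a rescaled $K$-functional:
\[
[f]=\inf\left\{s^{-1/r}\|f_1\|_{L^r}+s^{-1/r'}\|f_2\|_{L^{r'}}\ \middle|\ f=f_1+f_2\right\}.
\]

\emph{Step 1: the size of $[\fxi]$ and $[\fs]$.} Linear operators which are bounded on $L^r$ and $L^{r'}$ are bounded for $[\,\cdot\,]$, uniformly in $s$. We apply this to \eqref{eq:traces}, counting the means in $L^{r'}$ and the residual in $L^r$. Since $\rho\leq s$, we obtain
\[
[\fxi]\leq c\,[\dev\fxi]+Cs^{-\vartheta},\qquad[\fs]\leq c\,[\dev\fs]+Cs^{-\vartheta}.
\]

Let $Y_j$ be the set of points at which $j\geq1$ is the first index with $w\leq2^jm_j$, $g_+\leq\alpha_j^+$ and $g_-\geq\alpha_j^-$. Each of these conditions fails on a set of volume at most $2^{-j}$. So the sets $Y_j$ partition $Y$ up to a null set, and $|Y_j|\leq6\cdot2^{-j}$. On $Y_j$, we have $\|\dev\fs\|^2\leq\alpha_j^+2^jm_j$ by \eqref{eq:pointwise}. Counting the parts with $j\leq k$ in $L^{r'}$ and the others in $L^r$ yields
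\[
s^{1/2}[\dev\fs]\leq c\sum_{j\geq1}2^{-(1/2-\vartheta)|j-k|}\,(\alpha_j^+m_j)^{1/2}.
\]
By Assumption~\ref{ass}, the $j$-th term is at most $Cs^{-\nu/2}2^{-3\vartheta|j-k|/2}$. Hence the whole sum is at most $Cs^{-\nu/2}$, and the terms with $j>\ell k$ contribute at most $Cs$. As $1/2-\vartheta\geq1/4$, the Cauchy--Schwarz inequality bounds the terms with $j\leq\ell k$ by $c(\alpha_{\ell k}^+\tilde m_k)^{1/2}$. Altogether,
\[
s^{1/2}[\fs]\leq\min\left(c(\alpha_{\ell k}^+\tilde m_k)^{1/2},\,Cs^{-\nu/2}\right)+Cs^{1/2-\vartheta}.
\]
The same bound holds for $\fxi$, with $1/\alpha_{\ell k}^-$ in place of $\alpha_{\ell k}^+$. We multiply the two bounds and use $1/2-\vartheta-\nu/2\geq\vartheta$ to get
\begin{equation}\label{eq:productbound}
s\,[\fxi]\,[\fs]\leq c\sqrt{\kappa_{\ell k}}\;\tilde m_k+Cs^\vartheta.
\end{equation}

\emph{Step 2: the set $E_k$.} For $f\in\{\fxi,\fs\}$, choose a decomposition $f=f_1+f_2$ whose value in the definition of $[f]$ is at most $2[f]$. By Chebyshev's inequality, $\{\|f_1\|>2[f]\}$ has volume at most $s$. Let $E_k$ be the union of these two sets and the given set, and let $F=Y\setminus E_k$.

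On $E_k$, we apply H\"older's inequality to $f_2$. On $F$, we use $\|f_1\|^{r'}\leq(2[f])^{r'-r}\|f_1\|^r$. This gives
\begin{equation}\label{eq:split}
\|1_{E_k}f\|_{L^r}\leq c\,s^{1/r}[f],\qquad\|1_Ff\|_{L^{r'}}\leq c\,s^{1/r'}[f].
\end{equation}

\emph{Step 3: the cancellation.} Since $\feta=\mean{\feta}+\Gamma\feta$ and $\Gamma\ftau=\bm0$, we have
\[
\mean{1_F\fs,\feta}-\mean{1_F\fs}:\mean{\feta}=\mean{1_F\fs,\Gamma\feta}-\mean{\ftau,\Gamma(1_F\fxi)}.
\]
In the three pairings, we replace $\feta$ by $\fxi$ and $\ftau$ by $\fs$. By \eqref{eq:split}, $\rho\leq s$ and $[f]\leq C/s$, this costs at most $Cs^\vartheta$. Replacing $\mean{1_F\fs}$ by $\mean{\ftau}$ costs at most $\|1_{E_k}\fs\|_{L^1}+\rho\leq Cs^\vartheta$.

The left-hand side is now $\mean{1_Fw}-\mean{\ftau}:\mean{\feta}$. On the right-hand side, the term $\mean{1_F\fs,\Gamma(1_F\fxi)}$ cancels, which leaves
\[
\mean{1_F\fs,\Gamma(1_{E_k}\fxi)}-\mean{1_{E_k}\fs,\Gamma(1_F\fxi)}.
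\]
By \eqref{eq:split}, this is at most $c\,s\,[\fxi][\fs]$ in absolute value, and \eqref{eq:productbound} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
Put $y_n=\kappa_{\ell(n+3)}^{-1/2}\leq1$ and $\Sigma=\sum_{n=1}^{N-3}y_n$. Since $\kappa_k$ is non-decreasing, we have
\begin{equation}\label{eq:Sigma}
\Sigma\geq\Phi_N/\ell-4.
\end{equation}

\emph{Part (i).} Let $n_0=\lfloor\Sigma/2\rfloor$. If $2^{-n_0}>1/(2A)$, then $\Phi_N\leq C$, and the claim follows from Lemma~\ref{lem:apriori} with $E=\emptyset$. We thus assume $2^{-n_0}\leq1/(2A)$.

We apply Lemma~\ref{lem:key} with $k=n+3$. As $|E_k|\leq2^{-n-1}$, \eqref{eq:mj} gives $\mean{1_{Y\setminus E_k}w}\geq\frac12\sum_{j\leq n}m_j$. With $\mean{\feta}=\bm0$ and $\tilde m_{n+3}\leq2\tilde m_n$, we obtain
\begin{equation}\label{eq:growth}
\sum_{j\leq n}m_j\leq c\,\frac{\tilde m_n}{y_n}+C\,2^{-\vartheta n},\qquad1\leq n\leq N-3.
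\end{equation}

For $0<\lambda\leq1/10$, we define weights as follows. We set $\omega_n=1$ for $n\leq n_0$ and $\omega_{n+1}=e^{-\lambda y_n}\omega_n$ for $n_0\leq n\leq N-3$. From then on, the weights keep a constant value $\omega_\infty$. They satisfy
\[
\omega_\infty\leq e^{-\lambda\Sigma/2},\qquad0\leq\omega_n-\omega_{n+1}\leq\lambda y_n\omega_n,\qquad\omega_n\leq e^{|j-n|/10}\omega_j.
\]
We multiply \eqref{eq:growth} by $\omega_n-\omega_{n+1}$ and sum over $n_0\leq n\leq N-3$. Since $e^{1/10}<2^{1/4}$, this gives
\[
\sum_j(\omega_j-\omega_\infty)m_j\leq c\lambda\sum_n\omega_n\tilde m_n+C\,2^{-\vartheta n_0}\leq c_1\lambda\sum_j\omega_jm_j+C\,2^{-\vartheta n_0},
\]
where $c_1$ depends only on $Y$ and $\nu$. We fix $\lambda=\min(1/10,1/(2c_1))$ and absorb the sum on the right:
\[
\sum_{j\leq n_0}m_j\leq\sum_j\omega_jm_j\leq4e^{-\lambda\Sigma/2}+C\,2^{-\vartheta n_0}\leq C\,e^{-\Phi_N/c}.
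\]
Let $E$ be a set of volume $2^{-n_0}$ on which $w$ is largest. By \eqref{eq:mj}, we have $\|1_{Y\setminus E}\,\fxi\|_\C^2\leq\sum_{j\leq n_0}m_j$. Lemma~\ref{lem:apriori}, \eqref{eq:Sigma} and $\Phi_N\leq N$ give the remaining bounds.

\emph{Part (ii).} We use the triple $(\feps,\feps,\fsig)$, divided by a constant $C\geq1$ so that its energy is at most one. Its residual vanishes, and $\mean{\ftau}:\mean{\feta}=\mean{w}$ by Lemma~\ref{lem:cell}. If $|E|\leq2^{-N}$, Lemma~\ref{lem:key} therefore gives
\[
\mean{1_Ew}\leq\mean{1_{E_k}w}\leq c\sqrt{\kappa_{\ell k}}\;\tilde m_k+C\,2^{-\vartheta k},\qquad k\leq N.
\]
We divide by $\sqrt{\kappa_{\ell k}}$ and sum over $4\leq k\leq N$ to get $\Sigma\,\mean{1_Ew}\leq C$. By \eqref{eq:Sigma}, we have $\Sigma\to\infty$ as $N\to\infty$.
\end{proof}

\section{Arguments for the constructed neural operator}
\label{apx:FNO}

We prove the three parts of Theorem~\ref{thm:upper} in turn.

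\emph{Part (i).} By \eqref{eq:product}, the map $\mathsf{p}(\Z,\clip_M(\cdot))$ has Lipschitz constant at most $\gamma+M^{-3}\leq1-1/(2M)$, and its values have norm at most $dM$. The iterates for two stiffness fields thus satisfy
\[
\|\fT_1^{k+1}-\fT_2^{k+1}\|_{L^2}\leq\left(1-\frac1{2M}\right)\|\fT_1^k-\fT_2^k\|_{L^2}+2dM\,|\{\C_1\neq\C_2\}|^{1/2}.
\]
Summing the geometric series gives \eqref{eq:sensitivity} with $\Lambda=4dM^2$.

\emph{Part (ii).} Let $\fT$ solve \eqref{eq:fixedpoint}. By \eqref{eq:product}, we have $\|\fT^{k+1}-\fT\|_{L^2}\leq\gamma\|\fT^k-\fT\|_{L^2}+dM^{-2}$. Hence
\begin{equation}\label{eq:iteration}
\|\fT^D-\fT\|_{L^2}\leq dM\gamma^D+d/M\leq2d/M.
\end{equation}
It remains to compare $\hat{\feps}=\beps-\Gamma\fT$ with the exact strain $\feps$.

Put $\fP=2\beps+\fT-2\Gamma\fT$ and $\fQ=\clip_M\fP$, so that $\fT=\gamma\,\Z:\fQ$. The field $\hat{\feps}=(\fP-\fT)/2$ is compatible with mean $\beps$, and $\hat{\fsig}=(\fP+\fT)/2$ is equilibrated. The field $\fzeta=(\fQ-\Z:\fQ)/2$ satisfies $\C:\fzeta=(\fQ+\Z:\fQ)/2$. Therefore
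\begin{equation}\label{eq:defects}
2(\hat{\feps}-\fzeta)=\fP-\fQ+\frac{\Z:\fQ}{M},\qquad2(\hat{\fsig}-\C:\fzeta)=\fP-\fQ-\frac{\Z:\fQ}{M}.
\end{equation}

Let $X=4\mean{\hat{\fsig}}:\beps$. We have
\[
X=4\mean{\hat{\fsig},\hat{\feps}}=\|\fP\|_{L^2}^2-\gamma^2\|\Z:\fQ\|_{L^2}^2,\qquad4\|\fzeta\|_\C^2=\|\fQ\|_{L^2}^2-\|\Z:\fQ\|_{L^2}^2.
\]
Clipping gives $\fQ:(\fP-\fQ)\geq M\|\fP-\fQ\|$ pointwise, and $1-\gamma^2\geq1/M$. We conclude that
\begin{equation}\label{eq:energy}
4\|\fzeta\|_\C^2+\|\fP-\fQ\|_{L^2}^2+2M\|\fP-\fQ\|_{L^1}+\frac1M\|\Z:\fQ\|_{L^2}^2\leq X.
\end{equation}

By \eqref{eq:defects} and \eqref{eq:energy}, the triple $(\fzeta,\hat{\feps},\hat{\fsig})$ has energy norm and residual at most $2\sqrt X$. Lemma~\ref{lem:apriori} with $E=\emptyset$ gives $X\leq4\|\hat{\fsig}\|_{L^r}\leq C\sqrt X$, so $X\leq C$. Interpolation now yields
\[
\|\fP-\fQ\|_{L^r}\leq\|\fP-\fQ\|_{L^1}^{1-2\vartheta}\,\|\fP-\fQ\|_{L^2}^{2\vartheta}\leq CM^{-1/2}.
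\]
Also, $\|\Z:\fQ\|_{L^2}/M\leq CM^{-1/2}$. The residual is thus at most $C\,2^{-N}$.

After division by a constant, Proposition~\ref{prop:residual}(i) applies to the triple $(\fzeta-\feps,\hat{\feps}-\feps,\hat{\fsig}-\fsig)$. It provides a set $E$ with
\begin{equation}\label{eq:final}
|E|+\|1_{Y\setminus E}(\fzeta-\feps)\|_\C+\|\hat{\feps}-\feps\|_{L^r}+\|\hat{\fsig}-\fsig\|_{L^r}\leq C\,e^{-\Phi_N/c}.
\end{equation}
Together with \eqref{eq:iteration}, this proves (ii).

\emph{Part (iii).} We write $o(1)$ for quantities which tend to zero as $N\to\infty$, uniformly in $\C$ and $\beps$. By \eqref{eq:final} and Lemma~\ref{lem:cell}, we have $X=4\|\feps\|_\C^2+o(1)$. Proposition~\ref{prop:residual}(ii) gives $\|1_E\,\feps\|_\C=o(1)$, so \eqref{eq:final} also yields $\|1_{Y\setminus E}\,\fzeta\|_\C^2=\|\feps\|_\C^2+o(1)$. Inserting both facts into \eqref{eq:energy} gives
\[
4\|1_E\,\fzeta\|_\C^2+\|\fP-\fQ\|_{L^2}^2=o(1).
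\]
Hence $\|\fzeta-\feps\|_\C=o(1)$ and, by \eqref{eq:defects}, $\|\hat{\feps}-\fzeta\|_{L^2}=o(1)$.

As $g_-\geq\inf_k\alpha_k^->0$ almost everywhere, \eqref{eq:pointwise} gives $\|\dev(\hat{\feps}-\feps)\|_{L^2}=o(1)$. The claim follows from \eqref{eq:traces}, \eqref{eq:iteration} and Korn's inequality.\qed

\section{Arguments for the lamination rules}
\label{apx:lamination}

We prove Lemma~\ref{lem:lamination}. For a bounded function $t$ of one variable with mean one, $t(x_1)\fe_1$ is an admissible gradient for $W^+$, and $t(x_2)\fe_1$ is an admissible flux for $W^-$.

\emph{Part (i).} Let $g=g(x_2)$. The choice $v=0$ gives $W^+\leq\mean{g}$. The flux with $t$ proportional to $\min(g,m)$ gives $W^-\geq\mean{\min(g,m)}$. We let $m\to\infty$ and use \eqref{eq:sandwich}. For $g=g(x_1)$, we exchange the roles of gradient and flux, and those of $g$ and $1/g$.

\emph{Part (ii).} Let $v$ be a periodic Lipschitz function, and let $0\leq\chi\leq1$ be a smooth periodic cut-off supported inside the slab $\Omega$ filled with $g'(j\fx)$. The gradient of $v_j(\fx)=\chi(\fx)v(j\fx)/j$ differs from $\chi(\fx)(\nabla v)(j\fx)$ by $O(1/j)$, uniformly. Rescaled integrable periodic functions converge weakly to their means, so
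\[
\lim_{j\to\infty}\int_\Omega g'(j\fx)\,|\fe_1+\nabla v_j|^2\,d\fx=\int_\Omega\int_Yg'(\bm{y})\,|\fe_1+\chi(\fx)\nabla v(\bm{y})|^2\,d\bm{y}\,d\fx.
\]
For nearly optimal $v$ and $\chi$ close to $1_\Omega$, the right-hand side is arbitrarily close to $p\,W^+(g')$. The same construction applies to the other slab and to the fluxes.

For $i=1$, we multiply the gradient fields on the two slabs by constants $t'$ and $t''$ with $pt'+(1-p)t''=1$. The result is admissible, and minimizing $p\,t'^2W^+(g')+(1-p)\,t''^2W^+(g'')$ gives the harmonic mean. We join the fluxes without rescaling, which gives
\[
\limsup_{j\to\infty}\frac1{W^-(g_j)}\leq\frac{p}{W^-(g')}+\frac{1-p}{W^-(g'')}.
\]
For $i=2$, we rescale the fluxes instead of the gradients and obtain the arithmetic means.\qed

\end{document}
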